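# Model Selection Consistency for Causal Gaussian Networks With Experimental Intervention: A Single-Coordinate Proof

Claude

*Autonomous unpublished manuscript*

Fu and Zhou (2013) showed that an adaptive lasso penalized likelihood has a root-$n$ consistent local maximizer that recovers a causal Gaussian network from experimental data. In this article, their theorem is derived from one inequality, obtained by moving a single estimated coefficient toward its true value. Summed over coefficients, the inequality gives the rate of convergence. Applied to one coefficient, it excludes a false edge. The proof uses no identifiability argument, Fisher information, or asymptotic expansion of the likelihood. It covers every local maximizer in a fixed neighborhood of the truth and does not need the assumption of natural parameters. A short separate argument extends the conclusions to global maximizers.

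KEY WORDS: Acyclicity constraint; Adaptive lasso; Directed acyclic graph; Local maximizer; Penalized likelihood.

## 1. INTRODUCTION

A causal Gaussian network is a system of linear regressions whose nonzero coefficients form a directed acyclic graph (DAG). When the variables come with a known ordering, the regressions can be fitted separately (Shojaie and Michailidis 2010). Otherwise they are coupled by the acyclicity constraint, and the parameter space is neither open nor convex.

Fu and Zhou (2013) studied the latter case with experimental data on every node. Their main result, Theorem 3 of that article, is model selection consistency under the adaptive lasso penalty. They first prove identifiability by comparing topological sorts, assuming that the true parameter is *natural*, meaning that every node has a nonzero total effect on each of its descendants. They then bound the Fisher information of each experiment from below, expand the likelihood, and compare its values on a shrinking sphere. This gives the rate in their Theorem 2. Theorem 3 requires a further proof in an online supplement, which was not consulted for the present article. They describe both proofs as following Fan, Feng, and Wu (2009), which is in the tradition of Fan and Li (2001).

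Later work has broadened the setting. Aragam and Zhou (2015) developed a local theory for concave penalties and observational data that needs neither faithfulness nor identifiability. Gu, Fu, and Zhou (2019) obtained a root-$n$ consistent global maximizer for discrete data, again working with natural parameters. Aragam, Amini, and Zhou (2015) analyzed penalized least squares in high dimensions by controlling the regressions associated with all orderings.

The proof given here starts from an observation in Fu and Zhou's appendix: a DAG close enough to the truth contains all the true edges. Such a DAG can regress a node only on its true nondescendants, which are independent of its noise. Moreover, any one coefficient can be moved slightly toward its true value without changing the graph. One first-order inequality then gives both the rate and the selected model. The ingredients have precedents in regression. Loh and Wainwright (2015) test a local optimum in the direction of the truth, Amann and Schneider (2023) use coordinatewise optimality inequalities for the adaptive lasso, and Fan and Li (2001) and Zou (2006) exclude a variable by comparing its score with its penalty. The contribution is to show that these elementary steps suffice under the acyclicity constraint with unknown variances.

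Section 2 sets up the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Causal Gaussian Networks

Fix $p\ge2$. A $p\times p$ matrix $\mathbf B=(\beta_{ij})$ with zero diagonal induces the graph $\mathcal G_{\mathbf B}$, which has an edge $i\to j$ whenever $\beta_{ij}\ne0$. The parameter is $\theta=(\mathbf B,\boldsymbol\sigma^2,\widetilde{\boldsymbol\sigma}^2)$, where $\sigma_j^2$ is the noise variance of node $j$ and $\widetilde\sigma_j^2$ is its variance under intervention. The space $\Omega$ consists of all $\theta$ with acyclic graph and positive variances. The true parameter is $\theta^*\in\Omega$, and its graph is $\mathcal G^*$.

Let $\mathbf B^{(k)}$ be $\mathbf B$ with column $k$ set to zero. An intervention on node $k$ produces a row vector $\mathbf x$ satisfying

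$$
\mathbf x=\mathbf x\mathbf B^{(k)}+\boldsymbol\varepsilon. \tag{1}
$$

The entries of $\boldsymbol\varepsilon$ are independent centered normal variables, with variance $\widetilde\sigma_k^2$ in position $k$ and $\sigma_j^2$ in each position $j\ne k$. Acyclicity gives $\det(\mathbf I-\mathbf B^{(k)})=1$, so the covariance matrix $\Sigma_k(\theta)$ of $\mathbf x$ is positive definite.

The data are $n$ independent rows generated under $\theta^*$, of which $n_k$ come from the intervention on node $k$. We assume throughout that

$$
n_k/n\to\alpha_k>0,\qquad k=1,\dots,p.
$$

### 2.2 Penalized Log-Likelihood

Let $L$ be the log-likelihood. Given $\lambda_n>0$ and nonnegative weights $w_{ij}$, which may depend on the data, define

$$
R(\theta)=L(\theta)-\lambda_n\sum_{i\ne j}w_{ij}|\beta_{ij}|. \tag{2}
$$

An infinite weight is read as the constraint $\beta_{ij}=0$ in every maximization of $R$, and its term is omitted from the sum. Local maximizers are defined with respect to the Euclidean norm $\|\cdot\|$.

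Consider a node $j$. Let $\mathbf Z$ be the matrix of the $n_{-j}=n-n_j$ rows in which $j$ is not under intervention, with columns $\mathbf z_1,\dots,\mathbf z_p$, and let $\mathbf b$ be column $j$ of $\mathbf B$. Their dependence on $j$ is suppressed. Let $s_j$ be the sum of squares of variable $j$ over the remaining $n_j$ rows. By (1), $R$ equals a constant minus $\sum_jV_j$, where

$$
V_j=\frac{n_{-j}}2\log\sigma_j^2+\frac{\|\mathbf z_j-\mathbf Z\mathbf b\|^2}{2\sigma_j^2}
+\frac{n_j}2\log\widetilde\sigma_j^2+\frac{s_j}{2\widetilde\sigma_j^2}
+\lambda_n\sum_{i\ne j}w_{ij}|\beta_{ij}|. \tag{3}
$$

## 3. ASYMPTOTIC PROPERTIES

We first record identifiability. The following result contains Theorem 1 of Fu and Zhou (2013), without their assumption that $\theta^*$ is natural. Its first assertion rests on the known recovery of direct effects from experimental total effects (Eberhardt, Hoyer, and Scheines 2010; Hyttinen, Eberhardt, and Hoyer 2012). It is used only for global maximizers and plays no part in the proof of the main theorem.

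**Theorem 1.** *The matrices $\Sigma_1(\theta),\dots,\Sigma_p(\theta)$ determine $\theta\in\Omega$. Moreover, if $0\le\rho_n=o_p(n)$, then*

$$
\sup\{\|\theta-\theta^*\|:\theta\in\Omega,\ L(\theta)\ge L(\theta^*)-\rho_n\}\to_p0. \tag{4}
$$

*In particular, $P(L(\theta^*)>L(\theta))\to1$ for every $\theta\ne\theta^*$ in $\Omega$.*

To state the main theorem, fix $\delta>0$ smaller than every true variance and every nonzero $|\beta_{ij}^*|$, and put

$$
K=\{\theta\in\Omega:\|\theta-\theta^*\|_\infty\le\delta\}.
$$

This set is compact, because the acyclic matrices form a finite union of linear subspaces. The weights enter through two conditions:

$$
\lambda_nw_{ij}/\sqrt n=O_p(1)\quad\text{if }\beta_{ij}^*\ne0, \tag{5}
$$

$$
\lambda_nw_{ij}/\sqrt n\to_p\infty\quad\text{if }\beta_{ij}^*=0,\ i\ne j. \tag{6}
$$

**Theorem 2.** *Assume (5), and let $\mathcal M_n$ be the set of local maximizers of the restriction of $R$ to $K$.*

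*(a) We have $\sup_{\hat\theta\in\mathcal M_n}\|\hat\theta-\theta^*\|=O_p(n^{-1/2})$. With probability tending to one, $\mathcal M_n$ is nonempty and all its elements are local maximizers of $R$ on $\Omega$.*

*(b) If (6) also holds, then with probability tending to one every element of $\mathcal M_n$ has graph $\mathcal G^*$.*

Theorems 2 and 3 of Fu and Zhou (2013) correspond to cases (i) and (ii) of the next statement, in which $\theta^*$ need not be natural.

**Corollary 1.** *Let $\gamma>0$ and $\lambda_n/\sqrt n\to0$. Suppose that either*

*(i) $w_{ij}=\min(|\hat\beta_{ij}^{\mathrm{OLS}}|^{-\gamma},M^\gamma)$, where $M>0$ and the $\hat\beta_{ij}^{\mathrm{OLS}}$ are least squares estimates; or*

*(ii) $w_{ij}=|\tilde\beta_{ij}|^{-\gamma}$, where $\tilde\beta_{ij}-\beta_{ij}^*=O_p(n^{-1/2})$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$.*

*Then, with probability tending to one, $R$ has a local maximizer $\hat\theta$ on $\Omega$, which can be chosen so that $\|\hat\theta-\theta^*\|=O_p(n^{-1/2})$. In case (ii), every consistent sequence of local maximizers satisfies $P(\mathcal G_{\hat{\mathbf B}}=\mathcal G^*)\to1$.*

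An existence statement does not say which local maximizer to use. Combining the two theorems shows that the highest one will do.

**Corollary 2.** *Assume (5). With probability tending to one, $R$ attains its maximum on $\Omega$ and every global maximizer belongs to $\mathcal M_n$. Global maximizers are therefore root-$n$ consistent, and under (6) they recover $\mathcal G^*$ with probability tending to one.*

*Remark 1.* Avoiding the Fisher information removes a delicate step. Take $\mathbf B^*=\mathbf 0$, unit variances, and distinct nodes $i,j,k$. In experiment $k$, the scores for $\beta_{ij}$ and $\beta_{ji}$ both equal $x_ix_j$, so the full information matrix is singular. The eigenvalue bound in display (A.2) of Fu and Zhou (2013) must therefore be restricted to acyclic directions. The proof below uses only the nonsingularity of the Gram matrices $\mathbf Z^\top\mathbf Z$ and their limits.

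## 4. DISCUSSION

The local theorem rests on the independence of each noise variable from the nondescendants of its node. Its proof uses the Gaussian form of the objective, but it would apply unchanged to non-Gaussian independent noise with finite fourth moments. The ability of interventions to distinguish causal directions enters only in Theorem 1 and Corollary 2, where distant DAGs have to be ruled out.

As in Fu and Zhou (2013), the number of nodes and the true parameter are fixed. The results concern maximizers of $R$, and they do not show that a coordinate descent algorithm reaches $K$.

## APPENDIX: PROOFS

*Proof of Theorem 1.* Put $\mathbf T=(\mathbf I-\mathbf B)^{-1}=\sum_{m=0}^{p-1}\mathbf B^m$. Row $k$ of $\mathbf T$ sums products of coefficients along directed paths starting at $k$. No such path uses an edge into $k$, so $(\mathbf I-\mathbf B^{(k)})^{-1}$ has the same row $k$. In (1) we have $\mathbf x=\boldsymbol\varepsilon(\mathbf I-\mathbf B^{(k)})^{-1}$ and $x_k=\varepsilon_k$, whence $\operatorname{cov}(x_k,x_j)=\widetilde\sigma_k^2T_{kj}$. Writing $\Sigma_k=\Sigma_k(\theta)$, we obtain

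$$
\widetilde\sigma_k^2=(\Sigma_k)_{kk},\qquad
T_{kj}=\frac{(\Sigma_k)_{kj}}{(\Sigma_k)_{kk}},\qquad
\mathbf B=\mathbf I-\mathbf T^{-1}.
$$

Also, $\sigma_j^2=[(\mathbf I-\mathbf B)^\top\Sigma_k(\mathbf I-\mathbf B)]_{jj}$ for any $k\ne j$. Thus $\theta$ is a continuous function of $(\Sigma_1,\dots,\Sigma_p)$.

Let $\mathbf S_k$ be the sample second moment matrix of experiment $k$. Then $\mathbf S_k\to_p\Sigma_k(\theta^*)$, so we may assume that it is positive definite. Let $q_k(\theta)$ be the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $\mathbf A_k=\mathbf S_k^{1/2}\Sigma_k(\theta)^{-1}\mathbf S_k^{1/2}$. Up to a term free of $\theta$, the Gaussian log-likelihood is $-\frac12\sum_kn_kq_k(\theta)$. Every $\theta$ in the set in (4) therefore satisfies

$$
\sum_k\frac{n_k}{n}q_k(\theta)\le\sum_k\frac{n_k}{n}q_k(\theta^*)+\frac{2\rho_n}{n}=o_p(1).
$$

The function $\mu-1-\log\mu$ is nonnegative and is bounded away from zero outside any neighborhood of $1$. Hence, uniformly over that set, $\mathbf A_k\to_p\mathbf I$ and so $\Sigma_k(\theta)\to_p\Sigma_k(\theta^*)$. The continuity just proved gives (4). The last assertion follows on taking $\rho_n=0$. □

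*Proof of Theorem 2.* Fix a node $j$, and let $\mathbf e=\mathbf z_j-\mathbf Z\mathbf b^*$ be its noise vector. Let $N$ be the set of nodes $i\ne j$ that are not descendants of $j$ in $\mathcal G^*$. For $i\in N$, the variable $x_i$ in (1) is a linear combination of noise terms other than $\varepsilon_j$. Thus $\mathbf z_i^\top\mathbf e$ has mean zero and variance $O(n)$, and by (5),

$$
C_n:=\sum_{i\in N}|\mathbf z_i^\top\mathbf e|+(\sigma_j^{*2}+\delta)\lambda_n\sum_{i:\beta_{ij}^*\ne0}w_{ij}=O_p(\sqrt n). \tag{A.1}
$$

By the law of large numbers, $\mathbf Z^\top\mathbf Z/n\to_p\sum_{k\ne j}\alpha_k\Sigma_k(\theta^*)$, which is positive definite. So if $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $\mathbf Z^\top\mathbf Z$, then $\mu_{\min}/n$ and $\mu_{\max}/n$ have positive finite limits in probability. We work on the event that $C_n<\infty$ and $\mu_{\min}>0$ for every $j$, whose probability tends to one.

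*The inequality.* Take any $\hat\theta\in\mathcal M_n$, put $\mathbf u=\hat{\mathbf b}-\mathbf b^*$, and consider an index $i$ with $u_i\ne0$. By the choice of $\delta$, the graph $\mathcal G_{\hat{\mathbf B}}$ contains $\mathcal G^*$. Hence $\hat\beta_{ij}\ne0$, since otherwise $\beta_{ij}^*$ and $u_i$ would vanish too. Also $i\in N$, since otherwise the edge $i\to j$ would close a cycle.

For small $t>0$, replacing $\hat\beta_{ij}$ by $\hat\beta_{ij}-tu_i$ preserves the graph and stays in $K$, so it cannot decrease $V_j$. The residual vector becomes $\mathbf e-\mathbf Z\mathbf u+tu_i\mathbf z_i$. Differentiating (3) at $t=0$ gives

$$
u_i\,\mathbf z_i^\top\mathbf Z\mathbf u+\hat\sigma_j^2\lambda_nw_{ij}\,u_i\operatorname{sgn}(\hat\beta_{ij})\le u_i\,\mathbf z_i^\top\mathbf e. \tag{A.2}
$$

Note that $u_i\operatorname{sgn}(\hat\beta_{ij})=|u_i|$ when $\beta_{ij}^*=0$.

*Coefficients.* Sum (A.2) over the indices with $u_i\ne0$, and drop the nonnegative penalty terms for which $\beta_{ij}^*=0$. This yields

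$$
\|\mathbf Z\mathbf u\|^2\le C_n\|\mathbf u\|,\qquad\text{so}\qquad\|\mathbf u\|\le C_n/\mu_{\min}=O_p(n^{-1/2}). \tag{A.3}
$$

*False edges.* If $\beta_{ij}^*=0\ne\hat\beta_{ij}$, divide (A.2) by $|u_i|$ and use (A.3):

$$
(\sigma_j^{*2}-\delta)\lambda_nw_{ij}\le|\mathbf z_i^\top\mathbf e|+\mu_{\max}\|\mathbf u\|\le C_n(1+\mu_{\max}/\mu_{\min})=O_p(\sqrt n).
$$

The two ends of this chain do not involve $\hat\theta$, and by (6) the probability that they satisfy the inequality tends to zero. There are finitely many pairs $(i,j)$, and no point of $K$ omits a true edge. This proves (b).

*Variances.* Each variance $v$ enters (3) through a positive multiple of $\log v+a/v$, which strictly decreases for $v<a$ and strictly increases for $v>a$. Its estimate $\hat v$ is therefore the point of $[v^*-\delta,v^*+\delta]$ nearest to $a$, so $|\hat v-v^*|\le|a-v^*|$. For $\widetilde\sigma_j^2$ we have $a=s_j/n_j$. For $\sigma_j^2$ we have

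$$
a=\|\mathbf e-\mathbf Z\mathbf u\|^2/n_{-j}=\|\mathbf e\|^2/n_{-j}+O_p(n^{-1}),
$$

because $\|\mathbf Z\mathbf u\|^2$ and $|\mathbf e^\top\mathbf Z\mathbf u|$ are both at most $C_n\|\mathbf u\|\le C_n^2/\mu_{\min}=O_p(1)$. Now $s_j/n_j$ and $\|\mathbf e\|^2/n_{-j}$ are averages of independent squared noise terms, so in both cases $a-v^*=O_p(n^{-1/2})$ by Chebyshev's inequality. These bounds and (A.3) are free of $\hat\theta$, which gives the uniform rate in (a).

*Existence.* The points of $K$ allowed by any infinite weights form a compact set containing $\theta^*$, and $R$ is continuous on it. So $\mathcal M_n$ is nonempty. By the rate, with probability tending to one all its elements satisfy $\|\hat\theta-\theta^*\|_\infty<\delta$, and they are then local maximizers on $\Omega$. □

*Proof of Corollary 1.* In case (i) the weights are bounded. In case (ii), $w_{ij}\to_p|\beta_{ij}^*|^{-\gamma}$ whenever $\beta_{ij}^*\ne0$. Thus (5) holds in both cases, and Theorem 2(a) applies. In case (ii), if $\beta_{ij}^*=0$, then $\sqrt n\,\tilde\beta_{ij}=O_p(1)$ and

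$$
\lambda_nw_{ij}/\sqrt n=\lambda_nn^{(\gamma-1)/2}\,|\sqrt n\,\tilde\beta_{ij}|^{-\gamma}\to_p\infty,
$$

which is (6). A consistent local maximizer lies in $K$, and hence in $\mathcal M_n$, with probability tending to one. Theorem 2(b) completes the proof. □

*Proof of Corollary 2.* Let $\rho_n$ be the penalty at $\theta^*$, which is $O_p(\sqrt n)$ by (5). Since the penalty is nonnegative, $R(\theta)\ge R(\theta^*)$ implies $L(\theta)\ge L(\theta^*)-\rho_n$. By (4), with probability tending to one every such $\theta$ lies in $K$. The maximizers of $R$ on $\Omega$ are then exactly its maximizers on $K$, which exist by compactness and belong to $\mathcal M_n$. □
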